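\documentclass[12pt,onecolumn,journal]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm,algpseudocode}
\usepackage{cite}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{thm}{Theorem}
\newtheorem{defn}{Definition}
\newcommand{\N}{\mathcal{N}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Load Balancing by Posted Prices\\ with Private Mobility Costs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle
\allowdisplaybreaks

\begin{abstract}
Mobile users who bear a cost for moving can leave access points (APs) badly
imbalanced. We ask how closely an operator who only posts prices can match one
who assigns the users. Users enter one at a time in an arbitrary metric space
and stay in the system. Each has a private cost per unit distance in a known
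range $[1,\Gamma]$, and myopically chooses the AP that minimizes mobility cost
plus price. Prices are posted before the user's location is known, and the
location is learned afterwards. For every online association policy and every
$\eps\in(0,1]$, we construct prices under which the total mobility cost is at
most $1+\eps$ times that of the policy, while every AP's load exceeds the
policy's load by $O(\eps^{-1}\log 2\Gamma)$ users at most. The bound does not
depend on the metric or on the numbers of APs and users. For $\eps\le 1/30$ it
is optimal up to a constant factor, even for two APs and randomized prices. For
users with equal mobility costs, it follows that deterministic prices are
$O(\log^2N)$-competitive with the offline optimum for $N$ capacitated APs in
every metric, provided that each AP may hold $30$ extra users. The prices are
voltages in electrical networks. The construction rests on a theorem that every
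finite metric dominates the effective resistances of a network whose
length-weighted degrees are at most $56$.
\end{abstract}

\section{Introduction}

In a database-assisted white-space network, a geo-location database knows where
the access points (APs) are and can broadcast information to the secondary
users. It cannot tell a user where to go. Chen and Huang \cite{CH} modeled the
resulting AP association as a game in which each user weighs its data rate
against its own cost of moving. They proved that selfish updates converge, and
observed that the loads stay imbalanced when moving is expensive. They left open
the design of an incentive mechanism, such as pricing, that balances the load.

A high enough price keeps users away from any AP, so the real task is to balance
the load without making the users travel much more than necessary. There are two
difficulties. First, a central controller sees a user and then assigns it,
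whereas one price vector must work for every location at which the next user may
appear. Second, the users do not disclose how much they dislike moving. A price
difference that one user ignores can send another across the network.

The first difficulty has been studied for parking prices since the work of Cohen
\emph{et al.} \cite{CEFJ}, with the aim of determining what is lost when prices
replace assignments \cite{BGKP,AAP}. A central controller can be
$O(\log^2N)$-competitive for $N$ sites in every metric \cite{KPS}. To our
knowledge, the published polylogarithmic guarantees for prices on arbitrary
arrival sequences need either a special metric, namely a line or a spider
\cite{CEFJ,AAP,BGP}, or a constant multiple of every capacity \cite{AAPgreedy}.
They also assume that all users have the same cost of moving.

In this paper, we show that an additive allowance on the loads overcomes both
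difficulties in every metric, and we determine how large it must be. We assume
that users are myopic, that their costs per unit distance lie in a known range
$[1,\Gamma]$, and that the database learns a user's location after the user has
chosen. Unless stated otherwise, users care only about mobility cost and price,
and do not leave. Our contributions are the following (see also
Table~\ref{tab:summary}).
\begin{itemize}
\item \emph{Prices that follow any association policy}: For every online policy
and every $\eps\in(0,1]$, we design anonymous prices whose total mobility cost
is at most $1+\eps$ times that of the policy. At all times, each AP has at most
$169\,\eps^{-1}\log_2(2\Gamma)$ more users than under the policy. The guarantee
includes all later re-associations. If the users keep updating after entries
stop, they reach a state-based Nash equilibrium.
\item \emph{A matching lower bound}: For $\eps\le1/30$, following a policy
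within a factor $1+\eps$ can require an overload of $\ln(2\Gamma)/(60\eps)$.
This holds for two APs in the plane and for randomized prices.
\item \emph{Polylogarithmic competitiveness in every metric}: When all users
have the same mobility cost and each AP may exceed its capacity by $30$ users,
deterministic prices are $O(\log^2N)$-competitive with the offline optimum.
\item \emph{Electrical networks for arbitrary metrics}: Every finite metric $D$
admits conductances $w$ whose effective resistances are at most $D$ and which
satisfy $\sum_v w_{uv}D(u,v)\le56$ at every point $u$. This is why the overload
does not grow with the size of the network.
\end{itemize}

\begin{table}
\caption{\label{tab:summary}Overview of the guarantees}
\small\centering
\begin{tabular}{|l|l|l|l|}
\hline
Setting & Mobility cost & Extra users per AP & Result\\
\hline
Private costs in $[1,\Gamma]$ & $(1+\eps)\times$ policy &
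$\Theta(\eps^{-1}\log2\Gamma)$ for $\eps\le1/30$ &
Theorems \ref{thm:main}, \ref{thm:lower}\\
\hline
Equal costs & $O(\log^2N)\times$ offline optimum & $30$ &
Corollary \ref{cor:comp}\\
\hline
Random departures & $(1+\eps)\times$ policy, in expectation &
$O(\Gamma/\eps)$ above capacity & Theorem \ref{thm:leave}\\
\hline
\end{tabular}
\end{table}

Section~\ref{sec:model} gives the model and Section~\ref{sec:network} builds the
electrical networks. Section~\ref{sec:pricing} presents and analyzes the pricing
algorithm, and Section~\ref{sec:lower} proves the lower bound.
Section~\ref{sec:ext} treats data rates and departures. Related work and
conclusions follow in Sections~\ref{sec:related} and~\ref{sec:conclusion}.

\section{AP Association with Posted Prices}\label{sec:model}

\subsection{System Model}

A set $\N=\{1,\dots,N\}$ of $N\ge2$ APs occupies distinct points of a metric
space with distance $d$. Each user has a private \emph{mobility cost factor} in
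$[1,\Gamma]$. The lower end is a choice of units, and $\Gamma$ is known to the
database. We write $e_n$ for the $n$-th unit vector of $\mathbb{R}^N$ and $\one$
for the all-ones vector.

Users decide one at a time, in an arbitrary order. Step $t$ runs as follows.
\begin{enumerate}
\item The database posts a price vector $p\in\mathbb{R}^N$. It does not know who
will decide next.
\item A user with factor $\delta_t$ and location $s_t$ moves to an AP
\begin{equation}
b_t\in\arg\min_{n\in\N}\;\{\delta_t\,d(s_t,n)+p_n\},\label{eq:choice}
\end{equation}
with ties broken arbitrarily.
\item The database learns $s_t$ and $b_t$, but not $\delta_t$.
\end{enumerate}
The step is an \emph{entry} if this is the user's first decision. Then $s_t$ is
any point of the space, and the user pays $p_{b_t}$. Otherwise the step is an
\emph{update}: $s_t$ is the user's current AP, and the user pays
$p_{b_t}-p_{s_t}$. Users may update any number of times, or never. Only price
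differences matter, so prices can be shifted to be nonnegative.

Let $x_n$ be the number of users who have entered and are now at AP $n$. A
population that is present from the start is covered by regarding each user's
first decision as its entry. Payments are transfers, so the social cost is the
total mobility cost
\[
A=\sum_t\delta_t\,d(s_t,b_t).
\]

For a user who decides once, (\ref{eq:choice}) is a dominant strategy. For a
user who decides repeatedly, it is the myopic best response used in \cite{CH}.
We use the corresponding equilibrium notion.

\begin{defn}[\textbf{State-based Nash Equilibrium}]
Suppose that the posted prices are a function of the current associations. The
associations form a state-based Nash equilibrium if, at the prices that they
induce, every user's current AP attains the minimum in (\ref{eq:choice}).
\end{defn}

\subsection{Association Policies}

Our benchmark is a controller that can assign the users.

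\begin{defn}[\textbf{Association Policy}]
An association policy is a rule that, at each entry step $t$ and after seeing
$s_t$, outputs a probability vector $q_t$ on $\N$. Its load vector $y$ is the
sum of the vectors output so far.
\end{defn}

An ordinary assignment to AP $n$ is the case $q_t=e_n$. The rule may use
anything that the database knows, including forecasts, and may pursue any notion
of load balance. It is only simulated, and its output is never imposed on a
user. At an update step we set $q_t=e_{s_t}$ and leave $y$ unchanged. The
mobility cost of the policy, charged at the users' true factors, is then
\[
B=\sum_t\delta_t\sum_{n\in\N}q_t(n)\,d(s_t,n),
\]
to which update steps contribute nothing.

We call $\mu=x-y$ the \emph{overload vector}. It starts at $0$ and satisfies
$\ip{\one}{\mu}=0$. In steps of both kinds it changes to
\begin{equation}
\mu'=\mu+e_{b_t}-q_t.\label{eq:mu}
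\end{equation}
The goal is to keep $A$ close to $B$ and $\max_n\mu_n$ small.

\section{Electrical Network Design}\label{sec:network}

We will inject a current proportional to $\mu_n$ at each AP $n$ of an electrical
network, and use the voltages as prices. The network must meet two opposing
requirements. Its resistances must be small, so that one user changes price
differences only slightly. The conductances at each AP must also be small, so
that a modest overload creates a voltage drop that turns users away. This
section shows that both requirements can be met in every metric.

\subsection{Admissible Networks}

Fix a metric $D$ on $\N$. A \emph{network} $w$ assigns a conductance
$w_{uv}\ge0$ to each unordered pair of distinct APs. Its Laplacian is given by
$(L_w\phi)_u=\sum_vw_{uv}(\phi_u-\phi_v)$, and its effective resistances are
\begin{equation}
R_w(u,v)=\sup_{\phi\in\mathbb{R}^N}
\big\{2(\phi_u-\phi_v)-\ip{\phi}{L_w\phi}\big\}\in[0,\infty].\label{eq:R}
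\end{equation}
By (\ref{eq:R}), $R_w(u,v)$ is convex, lower semicontinuous and nonincreasing in
$w$. Moreover, $R_{aw}=R_w/a$ for $a>0$, and $R_w(u,v)\le1/w_{uv}$.

We use two further standard facts \cite{KR,GBS,LP}. First, $R_w$ satisfies the
triangle inequality. Second, for a connected network,
\begin{equation}
R_w(u,v)=\ip{e_u-e_v}{L_w^{+}(e_u-e_v)}
=\frac{\partial\ln\tau(w)}{\partial w_{uv}}.\label{eq:kirchhoff}
\end{equation}
Here $L_w^+$ is the pseudoinverse, and $\tau(w)$ is the sum over all spanning
trees of the product of their conductances.

\begin{defn}[\textbf{Admissible Network}]
A network $w$ is admissible for $D$ if $R_w(u,v)\le D(u,v)$ for all $u,v\in\N$.
The degree of $u$ is $\deg_w(u)=\sum_vw_{uv}D(u,v)$.
\end{defn}

An admissible network is connected, since its resistances are finite. The
following lemma, which is essentially due to Coppersmith \emph{et al.}
\cite{CDRS}, gives an \emph{average} degree below two. We include its short
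proof.

\begin{lem}\label{lem:avg}
For every nonempty $S\subseteq\N$ there is a network $w$ on $S$ with
$R_w(u,v)\le D(u,v)$ for all $u,v\in S$ and
$\sum_{\{u,v\}}w_{uv}D(u,v)=|S|-1$.
\end{lem}
\begin{proof}
Assume $|S|\ge2$. Over all networks on $S$, maximize
$\ln\tau(w)-\sum_{\{u,v\}}w_{uv}D(u,v)$. As $\tau$ is a polynomial, the
objective is upper semicontinuous and tends to $-\infty$ when $\|w\|\to\infty$.
Hence the maximum is attained, at a network with $\tau(w)>0$. Increasing
$w_{uv}$ does not improve the objective, so (\ref{eq:kirchhoff}) gives
$R_w(u,v)\le D(u,v)$. Scaling $w$ does not improve it either. Since $\tau$ is
homogeneous of degree $|S|-1$, this gives the stated equality.
\end{proof}

\subsection{Bounding Every Degree}

The network of Lemma~\ref{lem:avg} can be very unbalanced. In a star metric it
is the star itself, whose center has degree $N-1$. We next show that degree can
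be shifted away from the APs to which any given weighting attaches importance.
The proof uses the nearest point in each of a nested family of sets, as do the
distance oracles of Thorup and Zwick \cite{TZ}.

\begin{lem}\label{lem:weighted}
For all positive weights $(\lambda_u)_{u\in\N}$ there is an admissible network
$w$ with
\[
\sum_u\lambda_u\deg_w(u)\le56\sum_u\lambda_u.
\]
\end{lem}
\begin{proof}
For $\xi\in[0,1)$, let the \emph{rank} $\ell(u)$ be the least integer with
$\hat\lambda_u\triangleq4^{\ell(u)+\xi}\ge\lambda_u$. If $\xi$ is uniformly
distributed, then $\log_4(\hat\lambda_u/\lambda_u)$ is uniform on $[0,1)$. We
can therefore fix $\xi$ such that
\begin{equation}
\sum_u\hat\lambda_u\le\frac{3}{\ln4}\sum_u\lambda_u.\label{eq:round}
\end{equation}
Let $\ell_0$ be the smallest rank. For $\ell_0\le i\le\ell(u)$, let $\pi_i(u)$
be an AP closest to $u$ among those of rank at most $i$. In particular,
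$\pi_{\ell(u)}(u)=u$. The network $w$ is the sum of two kinds of components.

1) \emph{Backbones.} For each $i$ from $\ell_0$ to the largest rank, take the
network of Lemma~\ref{lem:avg} on $S_i=\{\pi_i(u):\ell(u)\ge i\}$, and multiply
its conductances by $4$.

2) \emph{Chains.} For each $u$ and each $m=1,\dots,\ell(u)-\ell_0$, let
$a=\pi_{\ell(u)-m+1}(u)$ and $a'=\pi_{\ell(u)-m}(u)$. If $a\ne a'$, add the
conductance $3\cdot2^m/D(a,a')$ between them. We call this the $m$-th link of
$u$.

We first check admissibility. Let $u\ne v$ with $i=\ell(v)\le\ell(u)$. For
$i\le i'\le\ell(u)$, the AP $v$ is a candidate for $\pi_{i'}(u)$, so
$D(u,\pi_{i'}(u))\le D(u,v)$. Consider the links of $u$ that lead from $u$ to
$\pi_i(u)$. The first has length at most $D(u,v)$, and each later one has length
at most $2D(u,v)$. Hence
\[
R_w(u,\pi_i(u))\le\frac{D(u,v)}{6}+\sum_{m\ge2}\frac{2D(u,v)}{3\cdot2^m}
=\frac{D(u,v)}{2}.
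\]
Both $\pi_i(u)$ and $v=\pi_i(v)$ lie in $S_i$, and their distance is at most
$2D(u,v)$. The $i$-th backbone thus gives $R_w(\pi_i(u),v)\le D(u,v)/2$. By the
triangle inequality, $R_w(u,v)\le D(u,v)$.

We now bound $\sum_u\hat\lambda_u\deg_w(u)$. A conductance $\omega$ between $a$
and $a'$ contributes $\omega D(a,a')(\hat\lambda_a+\hat\lambda_{a'})$ to this
sum. Every AP in $S_i$ has rounded weight at most $4^{i+\xi}$, and
$|S_i|\le|\{u:\ell(u)\ge i\}|$. So the backbones contribute at most
\[
\sum_i8\cdot4^{i+\xi}|S_i|\le8\sum_u\sum_{i\le\ell(u)}4^{i+\xi}
\le\frac{32}{3}\sum_u\hat\lambda_u.
\]
The $m$-th link of $u$ contributes at most
$3\cdot2^m(4^{1-m}+4^{-m})\hat\lambda_u=15\cdot2^{-m}\hat\lambda_u$. So the
chains contribute at most $15\sum_u\hat\lambda_u$. Using (\ref{eq:round}),
\[
\sum_u\lambda_u\deg_w(u)\le\frac{77}{3}\sum_u\hat\lambda_u
\le\frac{77}{\ln4}\sum_u\lambda_u\le56\sum_u\lambda_u.\qedhere
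\]
\end{proof}

Convexity now yields a single network that is good at all APs.

\begin{thm}\label{thm:network}
Every finite metric $D$ has an admissible network $w$ with $\deg_w(u)\le56$ for
all $u$.
\end{thm}
\begin{proof}
Let $\mathcal{Z}$ be the set of vectors $z\in\mathbb{R}^N$ for which some
admissible $w$ satisfies $\deg_w(u)\le z_u$ for all $u$. Admissible networks
form a closed convex set, degrees are linear in $w$, and bounded degrees imply
bounded conductances. Hence $\mathcal{Z}$ is closed and convex. It is nonempty
by Lemma~\ref{lem:avg}.

Suppose that $56\cdot\one\notin\mathcal{Z}$. By strict separation there is a
vector $\lambda$ with
\[
\inf_{z\in\mathcal{Z}}\ip{\lambda}{z}>56\sum_u\lambda_u.
\]
Since $\mathcal{Z}$ is closed under increasing any coordinate, $\lambda\ge0$.
Since its vectors are nonnegative, the strict inequality survives when a small
positive constant is added to every $\lambda_u$. This contradicts
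Lemma~\ref{lem:weighted}.
\end{proof}

The condition $R_w(u,v)\le D(u,v)$ is equivalent to the linear matrix inequality
$D(u,v)L_w\succeq(e_u-e_v)(e_u-e_v)^{\top}$. An admissible network of smallest
maximum degree is therefore the solution of a semidefinite program. For a
particular deployment this degree can be far below $56$. On a line, joining
consecutive APs with conductance equal to their inverse distance gives degree at
most $2$.

\section{Electrical Pricing}\label{sec:pricing}

\subsection{Pricing Algorithm}

Users with different factors call for voltages of different magnitudes, but only
one price vector can be posted. We use one network for each magnitude, and let
each network carry a bounded share of every AP's overload.

We describe the algorithm in a general form. Let $D_1,\dots,D_J$ be metrics on
$\N$. A cost function $C:\N\to\mathbb{R}$ has \emph{type} $j$ if
\[
|C(u)-C(v)|\le D_j(u,v)\qquad\text{for all }u,v\in\N.
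\]
For example, $C(n)=\delta\,d(s,n)$ has type $j$ when $D_j=2^jd$ and
$\delta\le2^j$.

Let $w^j$ be the network of Theorem~\ref{thm:network} for $D_j$, with Laplacian
$L_j$. Fix a parameter $\eta>0$, and put
\[
h=\frac{56}{\eta}+1,\qquad
\mathcal{E}_j(z)=\frac{\eta}{2}\ip{z}{L_j^{+}z}.
\]
The potential function is the least energy with which the networks can share the
overload:
\begin{equation}
\Psi(\mu)=\min\Big\{\sum_{j=1}^J\mathcal{E}_j(z^j)\;:\;
\sum_{j=1}^Jz^j=\mu,\quad\ip{\one}{z^j}=0\text{ and }z^j\le h\one
\text{ for all }j\Big\}.\label{eq:QP}
\end{equation}
The feasible set is compact, $\Psi\ge0$, and $\Psi(0)=0$.

Suppose that (\ref{eq:QP}) is feasible, and let $(z^j)$ be optimal. The
constraints are linear, so KKT multipliers exist \cite{BV}. That is, there are a
vector $p$, scalars $\alpha_j$ and vectors $\nu^j\ge0$ such that
\[
\eta L_j^+z^j+\alpha_j\one+\nu^j=p,\qquad\nu_n^j(h-z_n^j)=0
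\qquad\text{for all }j,n.
\]
The database posts this vector $p$. If there are several choices, it uses a
fixed rule, so that $p$ is a function of $\mu$. The \emph{voltages}
$\phi^j=\eta L_j^+z^j+\alpha_j\one$ satisfy
\begin{equation}
L_j\phi^j=\eta z^j,\qquad\phi^j\le p,\qquad
\phi_n^j=p_n\ \text{ whenever }z_n^j<h.\label{eq:KKT}
\end{equation}
Algorithm~\ref{alg:price} lists the steps. It never needs to know a user's type.

\begin{algorithm}[t]
\begin{algorithmic}[1]
\State \textbf{compute} the network of Theorem \ref{thm:network} for each of
$D_1,\dots,D_J$, and \textbf{set} $\mu=0$.
\Loop{ for each step $t$:}
\State \textbf{solve} (\ref{eq:QP}) and \textbf{post} the multiplier $p$.
\State \textbf{observe} the user's choice $b_t$ and location $s_t$.
\If{the step is an entry} \textbf{obtain} $q_t$ from the policy.
\Else{ \textbf{set} $q_t=e_{s_t}$.}
\EndIf
\State \textbf{set} $\mu=\mu+e_{b_t}-q_t$.
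\EndLoop
\end{algorithmic}
\caption{\label{alg:price}Electrical Pricing Algorithm}
\end{algorithm}

\subsection{Analysis of the Potential Function}

Although all users see the same prices, each behaves as if it were shown the
voltages of its own type.

\begin{lem}\label{lem:decouple}
Suppose that (\ref{eq:QP}) is feasible. Let $C$ have type $j$, and let $b$
minimize $C(n)+p_n$. Then $b$ also minimizes $C(n)+\phi_n^j$, and
$z_b^j\le h-1$.
\end{lem}
\begin{proof}
Let $u$ be any minimizer of $C+\phi^j$. For every $v$ we have
$\phi_u^j-\phi_v^j\le C(v)-C(u)\le D_j(u,v)$. By (\ref{eq:KKT}) and the degree
bound,
\begin{equation}
\eta z_u^j=\sum_vw_{uv}^j(\phi_u^j-\phi_v^j)
\le\sum_vw_{uv}^jD_j(u,v)\le56.\label{eq:degree}
\end{equation}
Thus $z_u^j\le h-1$, and (\ref{eq:KKT}) gives $p_u=\phi_u^j$. It follows that
\[
C(b)+\phi_b^j\le C(b)+p_b\le C(u)+p_u=C(u)+\phi_u^j.
\]
So $b$ is itself a minimizer of $C+\phi^j$, and (\ref{eq:degree}) applies to it.
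\end{proof}

Next, the change of potential pays for the user's deviation from the policy, up
to a small error.

\begin{lem}\label{lem:step}
In the setting of Lemma~\ref{lem:decouple}, let $q$ be any probability vector
and let $\mu'=\mu+e_b-q$. Then (\ref{eq:QP}) is feasible for $\mu'$, and
\[
C(b)+\Psi(\mu')-\Psi(\mu)\le\sum_nq(n)\Big(C(n)+\frac{\eta}{2}D_j(b,n)\Big).
\]
\end{lem}
\begin{proof}
Replace $z^j$ by $z^j+e_b-q$ and keep the other vectors. Only coordinate $b$ can
increase, by at most one, and $z_b^j\le h-1$. This is therefore a feasible
solution for $\mu'$. Expanding the quadratic form, and using
$\ip{\one}{e_b-q}=0$, we get
\[
\Psi(\mu')-\Psi(\mu)\le\ip{\phi^j}{e_b-q}+\mathcal{E}_j(e_b-q).
\]
Since $b$ minimizes $C+\phi^j$, the first term is at most
$\sum_nq(n)C(n)-C(b)$. For the second, convexity, (\ref{eq:kirchhoff}) and
admissibility give
\begin{equation}
\mathcal{E}_j(e_b-q)\le\sum_nq(n)\,\mathcal{E}_j(e_b-e_n)
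\le\frac{\eta}{2}\sum_nq(n)D_j(b,n).\label{eq:second}
\end{equation}
Adding the two bounds proves the lemma.
\end{proof}

\begin{thm}\label{thm:general}
Suppose that the user of each step $t$ has a cost function $C_t$ of some type
$j_t$, and chooses $b_t$ to minimize $C_t(n)+p_n$. Then
Algorithm~\ref{alg:price} is well defined, and after every step
$\max_n\mu_n\le Jh$ and
\begin{equation}
\sum_tC_t(b_t)\le\sum_t\sum_nq_t(n)
\Big(C_t(n)+\frac{\eta}{2}D_{j_t}(b_t,n)\Big).\label{eq:general}
\end{equation}
\end{thm}
\begin{proof}
Problem (\ref{eq:QP}) is feasible for $\mu=0$. It stays feasible by
(\ref{eq:mu}) and Lemma~\ref{lem:step}, and feasibility implies $\mu_n\le Jh$.
Summing Lemma~\ref{lem:step} over the steps, with $\Psi(0)=0$ and $\Psi\ge0$,
gives (\ref{eq:general}).
\end{proof}

\subsection{Mobility Cost, Overload and Convergence}

We can now state the main result.

\begin{thm}\label{thm:main}
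Consider the model of Section~\ref{sec:model}, with any metric, any association
policy and any $\eps\in(0,1]$. Run Algorithm~\ref{alg:price} with
$J=\max\{1,\lceil\log_2\Gamma\rceil\}$, $D_j=2^jd$ and $\eta=\eps/3$. For every
sequence of entries and updates with factors in $[1,\Gamma]$, and every way of
breaking ties, we have after every step
\[
A\le(1+\eps)B\qquad\text{and}\qquad
x_n\le y_n+\frac{169\log_2(2\Gamma)}{\eps}\quad\text{for all }n\in\N.
\]
If entries stop and every user updates infinitely often, then the users reach a
state-based Nash equilibrium after finitely many moves.
\end{thm}
\begin{proof}
Let $C_t(n)=\delta_td(s_t,n)$, and let $j_t$ be the least $j\ge1$ with
$\delta_t\le2^j$. Then $j_t\le J$, the function $C_t$ has type $j_t$, and
$2^{j_t}\le2\delta_t$. By the triangle inequality,
\[
\tfrac12D_{j_t}(b_t,n)\le\delta_td(b_t,n)\le C_t(b_t)+C_t(n).
\]
Hence (\ref{eq:general}) gives $A\le B+\eta(A+B)$. As $\eta\le1/3$,
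\[
A\le\frac{1+\eta}{1-\eta}B\le(1+3\eta)B=(1+\eps)B.
\]
The overload is at most $Jh$, where $J\le\log_2(2\Gamma)$ and
$h=168/\eps+1\le169/\eps$.

After the last entry, $B$ and $y$ are constant, so the prices are a function of
the associations. Let $d_{\min}$ be the least distance between two APs. Each
change of AP adds at least $d_{\min}$ to $A$, so there are at most
$(1+\eps)B/d_{\min}$ such changes. After the last one, the prices are constant,
and every user has an update at which it chooses its current AP. This is a
state-based Nash equilibrium.
\end{proof}

We also note the computation involved. The metrics $2^jd$ are multiples of one
another, so a single semidefinite program, solved in advance, provides all the
networks. Each step then solves a convex quadratic program in $NJ$ variables.
When $J=1$ one can take $p=\eta L_1^+\mu$. If the policy outputs unit vectors,
these prices are updated with $\mathcal{O}(N)$ arithmetic operations per step.

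\subsection{Comparison with the Offline Optimum}

Now let AP $n$ have an integer capacity $c_n$, and let at most $\sum_nc_n$ users
enter. Let $\mathrm{OPT}$ be the least mobility cost of assigning all users from
their entry locations without exceeding any capacity. We use the following
result of Kalyanasundaram, Pruhs and Stein \cite{KPS}. In every metric there is
a randomized online assignment algorithm that respects the capacities and whose
expected total distance, on every fixed sequence, is $O(\log^2N)$ times the
least possible total distance.

\begin{cor}\label{cor:comp}
If all users have the same mobility cost factor, then in every metric there are
deterministic prices with $A\le O(\log^2N)\cdot\mathrm{OPT}$ and
$x_n\le c_n+30$ for all $n$ at all times. For private factors in $[1,\Gamma]$,
there are deterministic prices with $A\le O(\Gamma\log^2N)\cdot\mathrm{OPT}$ and
$x_n\le c_n+169\log_2(2\Gamma)$.
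\end{cor}
\begin{proof}
Let $q_t(n)$ be the probability that the algorithm of \cite{KPS}, run on the
entry locations seen so far, assigns the latest user to AP $n$. This is a
deterministic policy with $y_n\le c_n$. Its total distance equals the expected
total distance of that algorithm, so $B\le O(\Gamma\log^2N)\cdot\mathrm{OPT}$.
Theorem~\ref{thm:main} with $\eps=1$ gives the second claim.

For the first claim, normalize the common factor to $1$, and use
Theorem~\ref{thm:general} with $J=1$, $D_1=d$ and $\eta=56/29$. Then $h=30$ and
$A\le B+\frac{28}{29}(A+B)$, that is, $A\le57B$.
\end{proof}

We do not claim that these probabilities can be computed efficiently. One may
instead feed a single run of the randomized algorithm to
Algorithm~\ref{alg:price}. The load bounds are unchanged, and the cost bounds
then hold in expectation for every fixed sequence of entering users.

Some extra capacity is necessary in Corollary~\ref{cor:comp}. Without it, even a
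deterministic central controller has a worst-case ratio of at least $2N-1$
\cite{AMPU}.

\section{A Lower Bound on the Overload}\label{sec:lower}

We next show that the dependence on both $\eps$ and $\Gamma$ in
Theorem~\ref{thm:main} is necessary. The mechanism may be randomized, may know
the policy, and may learn each user's factor after the user has chosen.

\begin{thm}\label{thm:lower}
Let $\Gamma\ge1$ and $0<\eps\le1/30$. There are two APs in the Euclidean plane
and a fixed policy, depending only on the entering user's location, with the
following property. Suppose that for some constants $\Delta>0$ and $\beta$, a
pricing mechanism guarantees
\[
\E[A]\le(1+\eps)B+\beta\qquad\text{and}\qquad
\E[x_n-y_n]\le\Delta\quad(n=1,2)
\]
on every fixed finite sequence of entries with factors in $[1,\Gamma]$. Then
$\Delta\ge\ln(2\Gamma)/(60\eps)$.
\end{thm}
\begin{proof}
Place AP $1$ at $(0,0)$ and AP $2$ at $(1,0)$. The policy assigns users above
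the horizontal axis to AP $1$, and all others to AP $2$. Users break ties in
favor of AP $1$. Define
\[
\alpha=\frac{\ln(2\Gamma)}{2\Delta},\qquad f(m)=\tfrac13e^{\alpha(m+\Delta)}.
\]
Then $f$ maps $[-\Delta,\Delta]$ onto $[1/3,2\Gamma/3]$.

We build a fixed sequence inductively. Let $m_t=\E[x_1-y_1]$ after $t$ users,
and let $v_t=f(m_t)$. Since $x_1-y_1=y_2-x_2$, we have $|m_t|\le\Delta$. Put
$u=\min\{v_t,2/3\}$, so that $u\in[1/3,2/3]$. User $t+1$ has the factor
$v_t/u\in[1,\Gamma]$. It is located at distance $1-u$ from AP $1$ and distance
$1$ from AP $2$. Thus AP $2$ costs this user exactly $v_t$ more than AP $1$, and
neither costs more than $3v_t$.

There are two such locations, one above the axis and one below. The prices are
posted first, so the probability $a$ that the user chooses AP $1$ is the same at
both. If $a\ge1/2$, we use the location below the axis, and
$\sigma\triangleq m_{t+1}-m_t$ equals $a$. Otherwise we use the location above
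the axis, and $\sigma=a-1$. In both cases $|\sigma|\ge1/2$, and the user's
expected cost minus its cost under the policy is $-v_t\sigma$.

On $|r|\ge\alpha/2$, the function $e^r-1-r$ is smallest at $r=-\alpha/2$. Since
$v_{t+1}=v_te^{\alpha\sigma}$, we obtain
\[
-v_t\sigma+\frac{v_{t+1}-v_t}{\alpha}
=v_t\,\frac{e^{\alpha\sigma}-1-\alpha\sigma}{\alpha}\ge v_tF(\alpha),
\qquad F(\alpha)\triangleq\frac{e^{-\alpha/2}-1+\alpha/2}{\alpha}.
\]
Summing over the first $T$ users and using the cost guarantee,
\[
F(\alpha)\sum_{t<T}v_t-\frac{2\Gamma}{3\alpha}
\le\E[A]-B\le\eps B+\beta\le3\eps\sum_{t<T}v_t+\beta.
\]
Every $v_t$ is at least $1/3$, so letting $T\to\infty$ gives
$F(\alpha)\le3\eps\le1/10$.

The numerator of $F$ is convex and vanishes at $0$, so $F$ is nondecreasing. For
$\alpha\le1$, Taylor's theorem gives
$F(\alpha)\ge\alpha/8-\alpha^2/48>\alpha/10$. In particular $F(1)>1/10$, which
forces $\alpha<1$. Hence $\alpha\le10F(\alpha)\le30\eps$, which is the claimed
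bound on $\Delta$.
\end{proof}

Theorem~\ref{thm:lower} concerns the task of following a given policy. It does
not assert that the bounds of Corollary~\ref{cor:comp} are optimal.

\section{Data Rates and Departures}\label{sec:ext}

\subsection{Users Who Also Value Data Rates}

In the game of Chen and Huang \cite{CH}, a user who joins AP $n$ alongside $x$
other users obtains the payoff
\[
V_t(n,x)=H_n^tU_n\,g(x+1)-\delta_t\,d(s_t,n).
\]
Here $U_n$ is the throughput of the AP, $H_n^t$ is the user's transmission gain,
and the nonincreasing function $g$ is the probability of winning the channel
contention. We let the gains be private as well, and assume only that all data
rates $H_n^tU_ng(\cdot)$ lie in a known range $[0,\bar r]$.

Suppose that $K$ users each decide once, by maximizing $V_t(n,x_n^t)-p_n$. Here
$x^t$ and $y^t$ denote the loads just before step $t$, so payoffs are measured
at the time of entry. The following theorem compares them with the payoffs under
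the policy when each AP carries $\Delta$ additional users.

\begin{thm}\label{thm:rate}
Let $\eps\in(0,1]$ and $\Delta=169\,\eps^{-1}\log_2(2\Gamma)$. For every policy
there are prices under which $x_n\le y_n+\Delta$ at all times and
\[
\sum_tV_t(b_t,x_{b_t}^t)\ge
\sum_t\sum_nq_t(n)\,V_t\big(n,\lfloor y_n^t+\Delta\rfloor\big)
-\eps\,(B+K\bar r).
\]
\end{thm}
\begin{proof}
Take $J$, $\eta$ and $j_t$ as in Theorem~\ref{thm:main} and its proof, but use
the metrics $D_j(u,v)=2^jd(u,v)+\bar r$ for $u\ne v$. The function
$C_t(n)=-V_t(n,x_n^t)$ has type $j_t$. Theorem~\ref{thm:general} gives the load
bound and
\begin{equation}
\sum_tV_t(b_t,x_{b_t}^t)\ge\sum_t\sum_nq_t(n)V_t(n,x_n^t)
-\eta\,(A+B+K\bar r/2).\label{eq:rate}
\end{equation}
As the rates lie in $[0,\bar r]$, (\ref{eq:rate}) implies
$(1-\eta)A\le(1+\eta)(B+K\bar r)$, and so $A\le2(B+K\bar r)$. The error term in
(\ref{eq:rate}) is therefore at most $3\eta(B+K\bar r)=\eps(B+K\bar r)$.
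Finally, $x_n^t\le\lfloor y_n^t+\Delta\rfloor$ and $V_t(n,\cdot)$ is
nonincreasing.
\end{proof}

\subsection{Users Who Leave}

We return to the choices (\ref{eq:choice}) and add a third kind of step. In a
\emph{departure}, a user chosen uniformly at random among those present, given
the past, leaves the system. This is the case when session lengths are
independent and exponential with a common mean. The user's contribution is
removed from both $x$ and $y$, while its past costs remain in $A$ and $B$. For
this setting our overload bound is linear in $\Gamma$ rather than logarithmic.

\begin{thm}\label{thm:leave}
Let $\eps\in(0,1]$, and suppose that the policy always keeps $y_n\le c_n$. Under
random departures there are prices with $x_n\le c_n+169\,\Gamma/\eps$ at all
times, and $\E[A]\le(1+\eps)\E[B]$ after any fixed number of steps.
\end{thm}
\begin{proof}
Use one network, for $D_1=\Gamma d$, with $\eta=\eps/(3\Gamma)$. Drop the
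constraint $z^1\le h\one$, so that $\Psi=\mathcal{E}_1(\mu)$ and
$p=\phi^1=\eta L_1^+\mu$. Every user's cost function has type $1$. By
(\ref{eq:degree}), a user chooses AP $n$ only if $\mu_n\le56/\eta$. The load
$x_n$ increases only at such steps, so it never exceeds
$c_n+56/\eta+1\le c_n+169\,\Gamma/\eps$.

At an entry or an update, the computation in Lemma~\ref{lem:step} still applies.
With $\bar C_t=\sum_nq_t(n)C_t(n)$ and $\delta_t\ge1$, it gives
\[
C_t(b_t)+\Psi(\mu')-\Psi(\mu)\le\bar C_t+\frac{\eps}{6}\big(C_t(b_t)+\bar C_t\big).
\]
For a user $k$ who is present, let $\zeta_k$ be the unit vector of its current
AP minus the vector that the policy output for it. Then $\mu=\sum_k\zeta_k$. If
$k$ leaves, $\Psi$ changes by $-\ip{p}{\zeta_k}+\mathcal{E}_1(\zeta_k)$. The
first term has a nonpositive conditional expectation, because
$\sum_k\ip{p}{\zeta_k}=2\Psi(\mu)\ge0$. By (\ref{eq:second}) and the triangle
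inequality, the second term is at most $\frac{\eps}{6}(A_k+B_k)$, where $A_k$
and $B_k$ are the user's contributions to $A$ and $B$.

Each user leaves at most once. Summing over the steps gives
$\E[A]\le\E[B]+\frac{\eps}{3}\E[A+B]$. For a fixed number of steps $A-B$ is
bounded, so we may assume that both expectations are finite. The claim follows
as in Theorem~\ref{thm:main}.
\end{proof}

\section{Related Work}\label{sec:related}

Load balancing among APs is often done by the network itself. Bejerano
\emph{et al.} in \cite{BHL} control the associations directly, and Bahl
\emph{et al.} in \cite{Bahl} steer them through beacon powers. Mittal
\emph{et al.} in \cite{MBS} studied selfish AP selection by users who can move.
Chen and Huang in \cite{CH} allowed heterogeneous mobility costs and raised the
pricing question addressed here. Cole \emph{et al.} in \cite{CDR} and Fleischer
\emph{et al.} in \cite{FJM} designed tolls for users who trade money against
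delay at different rates. Their setting is static, with a known population.

Posted prices for online matching were introduced by Cohen \emph{et al.} in
\cite{CEFJ}, who obtained a ratio logarithmic in the aspect ratio on the line.
Arndt \emph{et al.} in \cite{AAP} obtained a ratio logarithmic in the number of
servers on the line. Bender \emph{et al.} gave polylogarithmic ratios for
spiders in \cite{BGP}, and for the special case of metrical search on trees in
\cite{BGKP}. These works respect the capacities exactly. Our results cover every
metric and private costs but use extra capacity, so they do not imply those
results.

For a central controller, polylogarithmic randomized ratios are due to Meyerson
\emph{et al.} \cite{MNP}, Bansal \emph{et al.} \cite{BBGN} and, with capacities,
Kalyanasundaram \emph{et al.} \cite{KPS}. Arndt \emph{et al.} in \cite{AMPU}
showed that the optimal deterministic ratio is $2N-1$. Additive extra capacity
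was studied by Chung \emph{et al.} in \cite{CPU}, whose centralized algorithm
uses one extra slot per site. Constant ratios are known when all capacities are
doubled \cite{KP}, and for the greedy rule, which needs no prices, when they are
tripled \cite{AAPgreedy}. Corollary~\ref{cor:comp} is thus of interest when the
capacities are large compared with the additive allowance.

Our analysis builds on earlier techniques. Prices driven by accumulated excess,
with a quadratic potential, come from Lyapunov methods in network control
\cite{TE,Neely}. Coppersmith \emph{et al.} in \cite{CDRS} fitted electrical
networks to metrics in order to design random walks for online problems. Huang
in \cite{Huang} recently used electrical energy to analyze the Harmonic
$k$-server algorithm. The new ingredients here are the bound on every degree in
Theorem~\ref{thm:network}, its use to bound the overload created by selfish
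users, and the capped superposition (\ref{eq:QP}) that serves all private types
with one price vector.

\section{Conclusion}\label{sec:conclusion}

We have determined, up to a constant factor, the worst-case overload needed for
posted prices to follow an association policy at nearly the same mobility cost.
For myopic users with private factors in $[1,\Gamma]$ who stay in the system,
and for small $\eps$, it is $\Theta(\eps^{-1}\log2\Gamma)$ users per AP. The
upper bound holds in every metric, and two APs already give the lower bound.

Several questions are not settled here. We have not optimized the constant $56$,
and we do not know whether a single extra slot per AP suffices for prices to be
polylogarithmically competitive. The policy behind Corollary~\ref{cor:comp} uses
the users' past locations, and it would be useful to work from the loads alone.
Finally, our guarantee with departures requires them to be random, and we do not
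know whether its dependence on $\Gamma$ can be made logarithmic.

\end{document}
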